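# Testing sparsity of quantum states without learning them

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state is $s$-sparse if its density matrix has at most $s$ nonzero entries in some product basis. Lee, Jiang, and Sharma recently showed how to learn such states from single-qubit measurements, and they test sparsity by learning. We determine how many copies testing itself requires. For every fixed $s\ge2$ and small fixed distance, the answer is $\Theta(n/\log n)$ when copies are measured one at a time, and $\Theta(\sqrt n)$ when they can be measured jointly. Both are below the $\Omega(n)$ cost of learning. The first rate is attained in polynomial time by single-qubit measurements without feed-forward, so entangling gates within a copy do not improve it. The second requires, in addition, only Bell measurements on a constant number of pairs of copies. The single-copy obstruction is a GHZ state in an unknown local frame, which takes $\Omega(n/\log n)$ copies to distinguish from its dephased version. For $s=1$, we obtain a single-qubit product test with $O(\sqrt n)$ copies, which is optimal among single-copy tests of arbitrary states.

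## 1 Introduction

Before fitting a compact model to an unknown quantum state, one would like to know whether the model applies. Deciding this can be much cheaper than fitting. Learning an $n$-qubit product state takes $\Omega(n)$ copies, whereas the product test of Harrow and Montanaro uses $O(1)$ copies [2]. A constant number also suffices for mixed inputs and tolerant testing [3]. The saving need not persist in larger classes: testing matrix product states of bond dimension two takes $\Omega(\sqrt n)$ copies [4].

Lee, Jiang, and Sharma [1] study another extension of product states. They call a state *$s$-sparse* if its density matrix has at most $s$ nonzero entries in some unknown product basis. The $1$-sparse states are the pure product states. The Greenberger–Horne–Zeilinger (GHZ) state is $4$-sparse, and becomes $2$-sparse when dephased. For constant $s$, Ref. [1] gives a single-qubit sparsity tester using $(n/\varepsilon)^{O(s)}$ copies and time, which finds the basis and reconstructs the state.

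Any tester of that kind needs $\Omega(n)$ copies. Indeed, the standard symmetric-subspace bound for state estimation [5] shows that an estimate made from $N$ copies of a Haar-random product state has mean fidelity at most $((N+1)/(N+2))^n$.

Less is known about testing without reconstruction under restricted measurements. For pure product states, Beckey et al. give a single-qubit tester with $O(n\log n/\varepsilon^2)$ copies [6], and removal of the logarithm is taken up in Ref. [7]. The lower bounds for multipartite product testing in Refs. [6, 8, 9] grow with the local dimension and give no growing bound for qubits. Bell tests of GHZ states without a shared frame have been studied [10], but we know of no tight copy bound for detecting their coherence. We therefore ask:

> *How many copies does it take to recognize that a state is sparse, if one does not have to find its basis?*

### 1.1 Results

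An *$(s,\varepsilon)$-tester* receives copies of an arbitrary $n$-qubit state $\rho$. With probability at least $2/3$, it must accept if $\rho$ is $s$-sparse, and reject if $\|\rho-\sigma\|_1>\varepsilon$ for every $s$-sparse state $\sigma$.

A *collective* tester measures all copies jointly. A *single-copy* tester applies arbitrary, adaptively chosen measurements to one copy at a time. A *single-qubit* tester measures each copy in a product basis that depends only on outcomes from earlier copies, as in Ref. [1].

| Setting | Collective | Single-copy or single-qubit |
|---|---|---|
| $s=1$ | $\Theta(1)$ [2, 3] | $\Theta(\sqrt n)$ |
| Fixed $s\ge2$ | $\Theta(\sqrt n)$ | $\Theta(n/\log n)$ |
| Fixed $s\ge2$, input promised pure | $O(\sqrt n)$ | $O(\sqrt n)$ |

*Table 1. Copies needed to test $s$-sparsity at small constant distance. Entries without a citation are proved here.*

**Theorem 1.1 (Upper bounds; Theorems 4.2 and 5.1).** *Fix $s$ and $\varepsilon$. There are $(s,\varepsilon)$-testers with $O(1)$ rounds of adaptivity and $O(n^{2.5})$ classical runtime that use:*

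1. *$O(n/\log n)$ copies and single-qubit measurements;*
2. *$O(\sqrt n)$ copies, with Bell measurements on $O(1)$ pairs of copies and single-qubit measurements otherwise;*
3. *$O(\sqrt n)$ copies and single-qubit measurements, if $s=1$ or the input is pure.*

**Theorem 1.2 (Lower bounds; Corollary 6.4 and Theorem 7.1).** *Fix $s$ and $\varepsilon\le 1/(5s(s+1))$. If $s\ge2$, every single-copy $(s,\varepsilon)$-tester uses $\Omega(n/\log n)$ copies, and every collective one uses $\Omega(\sqrt n)$ copies. If $s=1$, every single-copy tester uses $\Omega(\sqrt n)$ copies.*

### 1.2 Discussion

The two rates come from different parts of the problem. Certifying that a state occupies few product-basis vectors costs $\sqrt n$ copies. Deciding which coherences between those vectors vanish costs $O(1)$ further copies with quantum memory, but $n/\log n$ without it. Ref. [1] uses the GHZ state to motivate adaptivity. Theorem 6.1 shows how far adaptivity can go on that example.

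Our testers also decide the promise problem of Ref. [1], whose YES instances lie within $\zeta=O(1/n)$ of an $s$-sparse operator. For such a state, the proof of Lemma 7.1 there gives a projector $P$ and an $s$-sparse state $\sigma$ with $\operatorname{Tr}[(I-P)\rho]\le\zeta$ and $\|P\rho P-\sigma\|_1\le7s\zeta$. By Lemma 3.2 below, $o(n)$ copies cannot distinguish $\rho$ from $\sigma$. Unlike the tester of Ref. [1], ours do not return a description of $\rho$.

Our bounds are tight in $n$ only. The coefficient of $n/\log n$ in the upper bound is universal, but the other constants grow rapidly with $s$, and we have not optimized the dependence on $\varepsilon$. We do not prove a matching lower bound for pure inputs.

Section 2 outlines the arguments, and Section 3 collects tools. Sections 4 and 5 give the testers. Sections 6 and 7 give the lower bounds.

## 2 Technical overview

### 2.1 The testers

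A sparse state is supported on at most $s$ strings. Its qubits therefore fall into a bounded number of classes, each carrying a repetition code. Two-qubit correlations reveal these classes approximately. If we measure one qubit of a class and multiply the other outcomes by its value, checking the repetition code becomes a product test.

For that test, we estimate the total impurity $\sum_i(1-|\mathbf v_i|^2)$ of the single-qubit Bloch vectors. As in two-stage qubit estimation [11], we first align the measurement axes roughly with the state. This lowers the variance enough that $O(\sqrt n)$ copies suffice, even when the qubits are correlated.

Once the codes are certified, only a logical state on $O(1)$ qubits remains. Bell measurements give the moduli of its entries directly. Without them, we spend $O(n/\log n)$ copies to learn a product basis whose overlap with the correct one is at least $n^{-0.01}$. This is far too poor to describe $\rho$. However, all logical entries are attenuated by the same factor, so selected-entry tomography [1] still recovers their moduli.

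### 2.2 The lower bounds

For collective measurements, we compare a pair of exactly antiparallel product states with a pair tilted by about $1/\sqrt n$ on every qubit. Antiparallel spins are a familiar object in state estimation [12], and spreading a small deviation over many sites also underlies the bound in Ref. [4]. Here a calculation of total spin shows that $\Omega(\sqrt n)$ copies are needed.

For single-copy measurements, we compare a GHZ state with its dephased version in a slightly random frame. Wick's formula expands their $N$-copy difference into diagrams. The difference has large trace norm, since a swap test detects it. A single-copy measurement, however, stays bounded under every partial transpose.

Harrow exploits this by choosing a different partial transpose for each permutation operator [8]. We also let the partial transpose depend on the diagram, but we must preserve cancellations between diagrams. A Fourier identity lets us express the choice as an average of multiplicative edge weights. The estimate then factorizes over the physical qubits, and each occurrence of the GHZ coherence costs a factor $e^{-\Omega(n/N)}$. Summing over $N$ copies gives the threshold $n/\log n$.

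## 3 Preliminaries

Throughout, $n$ is sufficiently large and sample sizes are rounded up. Implicit constants may depend on $s$, and in resource bounds also on $\varepsilon$.

Write $\boldsymbol\sigma=(X,Y,Z)$, and let $|\mathbf u\rangle$ be the qubit state with unit Bloch vector $\mathbf u$. A *frame* is a tuple $(\mathbf u_i)$ of unit vectors. Measuring in it means measuring every $\mathbf u_i\cdot\boldsymbol\sigma_i$, with outcomes $\pm1$. Measuring $|\mathbf u\rangle$ along $\mathbf u'$ gives $-1$ with probability $|\mathbf u-\mathbf u'|^2/4$. We also use

$$\left|\frac{\mathbf v}{|\mathbf v|}-\frac{\mathbf w}{|\mathbf w|}\right|\le\frac{2|\mathbf v-\mathbf w|}{|\mathbf w|},\tag{1}$$

where the direction of a zero vector $\mathbf v$ is arbitrary.

The *time reversal* of an $m$-qubit state $\omega$ is the state $Y^{\otimes m}\omega^TY^{\otimes m}$. Measuring it in a frame is equivalent to measuring $\omega$ and negating every outcome.

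**Lemma 3.1 (Pinching).** *If $\rho\succeq0$ is supported on the span of orthonormal vectors $\{\phi_x\}_{x\in S}$, and $p_x=\langle\phi_x|\rho|\phi_x\rangle$, then $\rho\preceq|S|\sum_xp_x|\phi_x\rangle\langle\phi_x|$.*

*Proof.* For every $\psi$, we have $\|\rho^{1/2}\psi\|\le\sum_x\sqrt{p_x}\,|\langle\phi_x|\psi\rangle|$. Apply Cauchy–Schwarz. ∎

**Lemma 3.2 (Leakage).** *Let $P$ be a projector, $\kappa=\operatorname{Tr}[(I-P)\rho]<1$, and $\rho'=P\rho P/(1-\kappa)$. Then $\|\rho-P\rho P\|_1\le2\sqrt\kappa$ and $\|\rho^{\otimes M}-\rho'^{\otimes M}\|_1\le2\sqrt{M\kappa}$.*

*Proof.* The first bound is the gentle measurement lemma [1, Lemma 3.3]. For the second, a purification of $\rho$ and its normalized projection have squared overlap $1-\kappa$, and $(1-\kappa)^M\ge1-M\kappa$. ∎

We take two further results from Ref. [1].

**Lemma 3.3 (Selected-entry tomography [1, Theorem 4.1]).** *Any entry of $\rho$ in a known product basis can be estimated to error $\zeta$, with failure probability $\delta$, from single-qubit measurements on $O(\zeta^{-2}\log(4/\delta))$ copies.*

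**Lemma 3.4 (Sparse operators and states [1, Lemma 7.1]).** *If a state $\rho$ is within $\zeta<1$ in trace norm of an operator with at most $s$ nonzero entries in a product basis, then it is within $2\sqrt\zeta+7s\zeta$ of an $s$-sparse state.*

## 4 Product testing with single-qubit measurements

### 4.1 Explicit algorithm and result

Let $\omega$ be a state on $m\le n$ qubits, with Bloch vectors $\mathbf v_i$. Define $D(\omega)=\sum_i(1-|\mathbf v_i|^2)$. Let $n^{-0.1}\le\gamma\le1/2$, let $K$ be a large constant, and set $R=\sqrt n$ and $M=K\sqrt n/\gamma^2$.

- **Step 1: Align the axes.** Measure $M$ copies in each of the three Pauli bases to obtain estimates $\widehat{\mathbf v}_i$. Set $\mathbf z_i=\widehat{\mathbf v}_i/|\widehat{\mathbf v}_i|$, and complete it to an orthonormal triple $(\mathbf x_i,\mathbf y_i,\mathbf z_i)$.
- **Step 2: Check the tail.** Measure $KM$ copies in the frame $\mathbf z$. Reject if any copy gives more than $R$ outcomes $-1$.
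- **Step 3: Estimate the impurity.** In each frame $\mathbf c\in\{\mathbf x,\mathbf y,\mathbf z\}$, measure two batches of $M$ copies. Let $O_{\mathbf c},O'_{\mathbf c}\in\mathbb R^m$ be their mean outcome vectors. Accept if and only if
$$\widehat D:=m-\sum_{\mathbf c}O_{\mathbf c}\cdot O'_{\mathbf c}\le\gamma/2.$$

Our application needs completeness for slightly more than product states.

**Definition 4.1.** A state is *clean* if, in some frame, the number $\nu$ of outcomes $-1$ satisfies $\mathbb E\nu\le n^{-0.16}$ and $\mathbb P[\nu>n^{0.28}]\le n^{-10}$.

**Theorem 4.2 (Product test).** *For every $\delta>0$, there is a $K$ for which the test has the following guarantees. It uses $O(\sqrt n/\gamma^2)$ copies. With probability at least $1-\delta$, it accepts if $\omega$ is clean, and rejects if $\langle a|\omega|a\rangle<1-\gamma$ for every pure product state $a$.*

A constant $\gamma\le\varepsilon^2/4$ gives a $(1,\varepsilon)$-tester.

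### 4.2 Variance of the estimator

**Lemma 4.3.** *Suppose measuring $\omega$ in the frame $\mathbf z$ never gives more than $R$ outcomes $-1$. With $D=D(\omega)$, Step 3 satisfies*
$$\mathbb E\widehat D=D,\qquad\operatorname{Var}\widehat D=O\!\left((D+1)\left(\frac RM+\frac n{M^2}\right)\right).$$

*Proof.* Let $v_{\mathbf c}$ and $\Sigma_{\mathbf c}$ be the mean and covariance of one outcome vector in the frame $\mathbf c$. Independence of the batches gives unbiasedness and

$$\operatorname{Var}\widehat D=\sum_{\mathbf c}\left(\frac{2v_{\mathbf c}^T\Sigma_{\mathbf c}v_{\mathbf c}}M+\frac{\operatorname{Tr}\Sigma_{\mathbf c}^2}{M^2}\right).\tag{2}$$

Set $\mathbf e_i=\mathbf v_i/|\mathbf v_i|$, $\ell_i=|\mathbf e_i\rangle\langle-\mathbf e_i|$, and $\nu_i=\ell_i^\dagger\ell_i$. Then $d_i:=\langle\nu_i\rangle=(1-|\mathbf v_i|)/2$ satisfies $\sum_id_i\le D/2$. For real vectors $\mathbf h_i$, write

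$$A:=\sum_i\mathbf h_i\cdot\boldsymbol\sigma_i=\text{const}-2\sum_i(\mathbf h_i\cdot\mathbf e_i)\nu_i+L+L^\dagger,\tag{3}$$

where $L=\sum_ib_i\ell_i$ and $|b_i|=|\mathbf h_i\times\mathbf e_i|$.

Let $\|B\|_\omega=\|B\omega^{1/2}\|_F$, so that $\|\nu_i\|_\omega=\|\ell_i\|_\omega=\sqrt{d_i}$. Cauchy–Schwarz gives $\|L\|_\omega^2\le|b|^2D/2$. Since $[L,L^\dagger]\preceq|b|^2I$, we obtain

$$\|L+L^\dagger\|_\omega^2=O((D+1)|b|^2).\tag{4}$$

Applying Cauchy–Schwarz also to the $\nu_i$ terms yields $\operatorname{Var}A=O((D+1)\sum_i|\mathbf h_i|^2)$. Hence $\|\Sigma_{\mathbf c}\|_{\rm op}=O(D+1)$ and $\operatorname{Tr}\Sigma_{\mathbf c}^2=O((D+1)n)$. The support assumption gives

$$|v_{\mathbf x}|^2+|v_{\mathbf y}|^2\le2\sum_i(1-\mathbf v_i\cdot\mathbf z_i)\le4R.\tag{5}$$

This bounds every term of Eq. (2) except $v_{\mathbf z}^T\Sigma_{\mathbf z}v_{\mathbf z}$.

That term is $\operatorname{Var}A$ for $\mathbf h_i=(\mathbf v_i\cdot\mathbf z_i)\mathbf z_i$. Here $|b_i|\le|\mathbf z_i\times\mathbf v_i|$, so $|b|^2\le4R$ by Eq. (5). Write $\widetilde A=A-\langle A\rangle=\widetilde A_i+\widetilde A_{-i}$, separating the centered term on qubit $i$.

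On the subspace where the other qubits have at most $R$ outcomes $-1$, the operator $\widetilde A_{-i}$ has norm at most $4R$. This subspace contains the support of $\omega$, and both its projector and $\widetilde A_{-i}$ commute with $\nu_i$. Thus $|\langle\widetilde A_{-i}\nu_i\rangle|\le4Rd_i$. The marginal $\omega_i$ satisfies $\nu_i\omega_i=d_i\nu_i$, so $|\langle\widetilde A_i\nu_i\rangle|\le2d_i$. Equations (3) and (4) now give

$$\operatorname{Var}A=\langle\widetilde AA\rangle\le(4R+2)D+O\!\left(\sqrt{R(D+1)\operatorname{Var}A}\right).$$

Therefore $\operatorname{Var}A=O(R(D+1))$. ∎

### 4.3 Proof of Theorem 4.2

Condition on Step 1. Let $P$ project onto at most $R$ outcomes $-1$ in the frame $\mathbf z$. Let $\kappa$ be its leakage and $\omega'$ the normalized projected state.

If $\kappa\le1/(\sqrt KM)$, Lemma 3.2 lets us replace $\omega$ by $\omega'$ in Step 3, at a cost $O(K^{-1/4})$ in probability. Lemma 4.3 then gives variance $O((D(\omega')+1)\gamma^2/K)$. By Chebyshev's inequality, with probability $1-O(1/K)$, Step 3 accepts if $D(\omega')\le\gamma/4$ and rejects if $D(\omega')\ge\gamma$.

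*Soundness.* If $\kappa>1/(\sqrt KM)$, Step 2 rejects with probability at least $1-e^{-\sqrt K}$. Otherwise, every product state has fidelity less than $1-\gamma+\sqrt\kappa\le1-\gamma/2$ with $\omega'$. By a union bound, the product of the top eigenvectors of its marginals has fidelity at least $1-D(\omega')/2$. Hence $D(\omega')\ge\gamma$.

*Completeness.* Let $\mathbf n$ be the frame in Definition 4.1. We have $\sum_i|\mathbf v_i-\mathbf n_i|^2\le4\mathbb E\nu$ and $\mathbb E\sum_i|\widehat{\mathbf v}_i-\mathbf v_i|^2\le3n/M$. Equation (1) and Markov's inequality give $\sum_i|\mathbf z_i-\mathbf n_i|^2/4\le R/12$ with probability $1-O(1/K)$.

On this event, a basis vector of $\mathbf n$ measured in $\mathbf z$ suffers $R/2$ or more flips with probability at most $2^{-R/2}$, by the Chernoff bound. Apply Lemma 3.1 to the part of $\omega$ with $\nu\le n^{0.28}$. This gives

$$\kappa\le2n^{-10}+2(n+1)^{n^{0.28}}2^{-R/2}\le3n^{-10}.$$

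Thus Step 2 passes with probability $1-o(1)$, and $D(\omega')\le4\mathbb E\nu+O(n\sqrt\kappa)\le\gamma/4$. Taking $K$ large proves the theorem. ∎

## 5 Testing sparsity with repetition codes

### 5.1 Explicit algorithm and result

The tester has three variants: (a) single-qubit measurements, (b) additional Bell measurements, and (c) single-qubit measurements on a pure input. Let $\xi>0$ be a small constant depending on $s$ and $\varepsilon$. Set $\gamma=n^{-0.1}$ in variant (a), and $\gamma=\xi^2$ otherwise. Every step uses fresh copies.

**Step 1: Find a coarse frame.** Let $C_{ij}=\operatorname{Tr}[\rho\,\boldsymbol\sigma_i\boldsymbol\sigma_j^T]$ be the $3\times3$ correlation matrix of qubits $i\ne j$. Estimate all $C_{ij}$ from $n^{0.49}$ copies, measuring each qubit in a random Pauli basis. For each $i$, choose $j$ maximizing $\|\widehat C_{ij}\|_{\rm op}$, and let $\mathbf u_i$ be a top left singular vector of $\widehat C_{ij}$.

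**Step 2: Form classes.** Measure $n^{0.49}$ copies in $\mathbf u$. Call two qubits *linked* if their empirical correlation has modulus at least $1-n^{-0.45}$. Choose a maximal set of pairwise unlinked *representatives*, and reject if there are more than $2^{s+1}$. Assign every other qubit $i$ to a linked representative $r(i)$, negating $\mathbf u_i$ if their correlation is negative.

A representative and its assigned qubits form a *class*. A class is *large* if it has more than $2^s$ qubits. Let $F$ be the union of the other classes. The *core* $Q$ consists of $F$ and the representatives of the large classes, so $|Q|=O(1)$.

**Step 3: Certify the codes.** For each large class with representative $r$, split its other qubits into two sets by independent fair coins. Do the following for both orderings $(G,H)$ of these sets, skipping an empty $H$.

To *screen* a copy, measure $\{r\}\cup G$ in $\mathbf u$, and let $W$ count the qubits of $G$ that disagree with $r$. Screen one copy and call its count $W_0$. From now on, *keep* a copy if $W\le W_0+2n^{0.27}$. Screen $n^{0.2}$ copies, and reject unless all are kept.

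Let $\omega$ be the state of $H$ in a kept copy, time-reversed when the outcome at $r$ is $-1$. Run the product test on $\omega$ with parameters $\gamma$ and $\delta=2^{-s-2}/100$. Supply each of its stages with three times the required number of unscreened copies. Reject if too few are kept or if the test rejects. Both screening and time reversal are classical postprocessing.

**Step 4: Estimate the logical entries.** Extend a frame $\beta$ on $F$ to $Q$ using $\mathbf u$. Let $\Pi_z$, for $z\in\{\pm1\}^Q$, be its outcome projectors, and define
$$t_{zz'}(\beta)=\|\Pi_z\rho\Pi_{z'}\|_F.$$
Obtain estimates $\widehat t_{zz'}(\beta)$ as follows.

- **(a)** For each Pauli basis, measure $10^5n/\ln n$ copies, using $\mathbf u$ on $Q$ and that basis elsewhere. For $i\notin Q$, this estimates $\mathbf w_i=C_{i,r(i)}\mathbf u_{r(i)}$. Let $\widehat{\mathbf a}_i$ be the normalized estimate. For any frame $\mathbf a$ outside $Q$, let $V_{\mathbf a}$ be the isometry that appends $\bigotimes_{i\notin Q}|z_{r(i)}\mathbf a_i\rangle$ to the core basis vector $|z\rangle$. Use Lemma 3.3 to obtain a Hermitian estimate $T$ of $V_{\widehat{\mathbf a}}^\dagger\rho V_{\widehat{\mathbf a}}$ with entrywise error $n^{-0.05}$. Reject if $\operatorname{Tr}T<n^{-0.02}$. Otherwise set $\widehat t_{zz'}=|\langle z|T|z'\rangle|/\operatorname{Tr}T$.
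- **(b)** Use the identity
$$t_{zz'}^2=\operatorname{Tr}\!\left[\rho^{\otimes2}\bigl(|z\rangle\langle z'|\otimes|z'\rangle\langle z|\otimes\mathrm{SWAP}_{Q^c}\bigr)\right].$$
Expand the core operators in Pauli operators, and measure the swap by Bell measurements on corresponding qubits.
- **(c)** Perform tomography on $Q$, and use $t_{zz'}^2=\operatorname{Tr}[\Pi_z\rho]\operatorname{Tr}[\Pi_{z'}\rho]$.

**Step 5: Count entries.** Take a constant-size net of frames on $F$ that approximates all projectors $\Pi_z$ to operator norm $\xi/2$. Accept if and only if, for some $\beta$ in the net, at most $s$ of the numbers $\widehat t_{zz'}(\beta)$ exceed $3\xi$.

**Theorem 5.1.** *For sufficiently small $\xi$, each variant is an $(s,\varepsilon)$-tester, with variant (c) restricted to pure inputs. Variant (a) uses $3\cdot10^5n/\ln n+O(n^{0.7})$ copies, and the others use $O(\sqrt n)$. All use $O(1)$ rounds and $O(n^{2.5})$ arithmetic operations.*

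We first analyze the classes and the screening rule on sparse inputs. We then show what Steps 3 and 4 certify on arbitrary inputs.

### 5.2 Classes of a sparse state

Suppose $\rho$ is $s$-sparse in a frame $\mathbf n$, with diagonal support $S\subseteq\{\pm1\}^n$. Call $i$ and $j$ *twins* if $x_ix_j$ is constant on $S$. There are at most $2^{s-1}$ twin classes. Call a qubit *regular* if its twin class has at least three members. At most $2^s$ qubits are irregular.

Define $\mathbf n_i^*=\pm\mathbf n_i$ for regular $i$, with the sign chosen so that $\mathbf n_i^*\cdot\mathbf u_i\ge0$. For irregular $i$, set $\mathbf n_i^*=\mathbf u_i$. Only $O(1)$ local bases have changed, so $\rho$ is supported on $O(1)$ basis vectors of $\mathbf n^*$. If $\rho_{\rm diag}$ is its diagonal part in this frame, Lemma 3.1 gives

$$\rho\preceq O(1)\,\rho_{\rm diag}.\tag{6}$$

**Lemma 5.2.** *For regular $i$, the range of every $C_{ij}$ lies in the span of $\mathbf n_i$. With probability $1-o(1)$, Step 2 does not reject, and:*

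1. *$|\mathbf u_i-\mathbf n_i^*|=O(n^{-0.24})$ for every $i$;*
2. *an outcome of $\rho$ in $\mathbf n^*$ is constant on every class, except with probability $O(n^{-0.45})$.*

*Proof.* A regular $i$ has a twin outside $\{i,j\}$. Every nonzero entry of $\rho$ that is off-diagonal on $i$ is also off-diagonal on this twin, so it vanishes in the marginal on $\{i,j\}$. This proves the first statement.

By Hoeffding's inequality, all $\widehat C_{ij}$ have operator-norm error at most $n^{-0.24}$ with probability $1-o(1)$. For regular $i$, a twin $j$ has $|\mathbf n_i^TC_{ij}\mathbf n_j|=1$, so the selected singular value is at least $1-n^{-0.24}$. The component of $\mathbf u_i$ orthogonal to $\mathbf n_i$ therefore has length at most $n^{-0.24}/(1-n^{-0.24})$. This proves item 1.

By Eq. (6), two regular twins violate their sign relation in $\mathbf u$ with probability $O(n^{-0.48})$. Chernoff bounds and a union bound show, with probability $1-o(1)$, that all such pairs are linked. They also show that each $i$ disagrees with $r(i)$ in $\mathbf u$ with probability at most $n^{-0.45}$. In particular, there are at most $2^{s-1}+2^s$ representatives.

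Replacing $\mathbf u$ by $\mathbf n^*$ changes a two-qubit disagreement projector by $O(n^{-0.24})$ in operator norm. It changes the square root of its probability by no more than that. Hence every supported string that is nonconstant on a class has probability $O(n^{-0.45})$. There are $O(1)$ such strings. ∎

**Lemma 5.3 (Screening).** *Under the conclusions of Lemma 5.2, with probability $1-o(1)$, every screening rule discards a copy with probability $O(n^{-0.45})$, and every state $\omega$ is clean.*

*Proof.* By Eq. (6), it suffices to bound the probabilities of bad measurement events under $\rho_{\rm diag}$. Condition on its string $x$ and on the outcome $b$ at $r$. Let $\Delta=\{i\in G\cup H:x_i\ne b\}$. There are $O(1)$ possible sets $\Delta$, and $\mathbb P[\Delta\ne\varnothing]=O(n^{-0.45})$. With probability $1-o(1)$ over the split, each possible $\Delta$ of size greater than $n^{0.28}$ has at least a third of its elements in $G$.

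Put $q_i=|\mathbf u_i-\mathbf n_i^*|^2/4$ and $\mu=\sum_{i\in G}q_i=O(n^{0.52})$. Conditionally, $W$ is a sum of independent Bernoulli variables, with variance at most $\mu$ and mean
$$\mu+\sum_{i\in\Delta\cap G}(1-2q_i).$$
By Bernstein's inequality, it is within $n^{0.27}$ of its mean except with probability $e^{-\Omega(n^{0.02})}$. Thus, with probability $1-o(1)$, the screening threshold lies between $\mu+n^{0.27}$ and $\mu+3n^{0.27}$.

For such a threshold, the discard probability is $O(n^{-0.45})$. A copy with $|\Delta|>n^{0.28}$ is kept with probability $e^{-\Omega(n^{0.02})}$. Finally, measuring $H$ in $\mathbf n^*$ and multiplying by $b$ gives $\nu=|\Delta\cap H|$ outcomes $-1$. Transferring these bounds to $\rho$, the state $\omega$ satisfies $\mathbb P[\nu>0]=O(n^{-0.45})$ and $\mathbb P[\nu>n^{0.28}]\le n^{-10}$. Hence $\mathbb E\nu=O(n^{-0.17})$. ∎

### 5.3 The logical state

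**Lemma 5.4.** *Let $\rho$ be arbitrary. Except with probability $0.01+o(1)$, either the tester rejects by the end of Step 3, or there is a frame $\mathbf a$ outside $Q$ such that*

$$\operatorname{Tr}[V_{\mathbf a}V_{\mathbf a}^\dagger\rho]\ge1-O(\gamma).\tag{7}$$

*Proof.* A rule with discard probability above $\gamma$ survives the $n^{0.2}$ trials with probability $o(1)$. By Theorem 4.2 and a union bound, we may also assume that every accepted $\omega$ has fidelity at least $1-\gamma$ with some $\bigotimes_{i\in H}|\mathbf a_i\rangle$. Measuring $H$ in $\mathbf a$ and $r$ along $\mathbf u_r$ then gives identical outcomes with probability at least $(1-\gamma)^2$. A union bound over the $O(1)$ disjoint sets $H$ proves Eq. (7). ∎

Assume Eq. (7), and put $\tau=V_{\mathbf a}^\dagger\rho V_{\mathbf a}$. Since $\Pi_zV_{\mathbf a}=V_{\mathbf a}|z\rangle\langle z|$, Lemma 3.2 gives

$$\|\rho-V_{\mathbf a}\tau V_{\mathbf a}^\dagger\|_1=O(\sqrt\gamma),\qquad t_{zz'}=|\langle z|\tau|z'\rangle|+O(\sqrt\gamma).\tag{8}$$

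**Lemma 5.5.** *Assume Eq. (7). With probability at least $0.99$, Step 4 either rejects or estimates every $t_{zz'}(\beta)$ to error $\xi$. Variants (b) and (c) need $O(1)$ copies for this. Under the conclusions of Lemma 5.2, Step 4 rejects with probability at most $0.02+o(1)$.*

*Proof.* Variants (b) and (c) require $O(1)$ bounded expectation values to constant accuracy, and never reject.

For variant (a), the identity $|\langle-\widehat{\mathbf a}_i|-\mathbf a_i\rangle|=|\langle\widehat{\mathbf a}_i|\mathbf a_i\rangle|$ gives
$$V_{\widehat{\mathbf a}}^\dagger V_{\mathbf a}=\Lambda U,\qquad\Lambda=\prod_{i\notin Q}|\langle\widehat{\mathbf a}_i|\mathbf a_i\rangle|.$$
Here $U$ multiplies by a phase that depends only on the values of the representatives of large classes. With probability $0.99$, selected-entry tomography succeeds using $O(n^{0.1})$ copies. Equation (8) then gives

$$T=\Lambda^2U\tau U^\dagger+O(n^{-0.05}),\qquad\operatorname{Tr}T=\Lambda^2+O(n^{-0.05}).\tag{9}$$

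Unless the tester rejects, $T/\operatorname{Tr}T=U\tau U^\dagger+O(n^{-0.03})$. The unitary $U$ is diagonal for every $\beta$, so the estimates are accurate.

Now assume the conclusions of Lemma 5.2. Equation (7) then holds with $\mathbf a=\mathbf n^*$. Since $|\mathbf w_i|\le1$ and $\mathbf w_i\cdot\mathbf n_i^*=1-o(1)$, we have $\mathbf w_i=\mathbf n_i^*+o(1)$ uniformly in $i$. By Hoeffding's inequality, all $q_i':=|\widehat{\mathbf a}_i-\mathbf n_i^*|^2/4$ are $o(1)$ with probability $1-o(1)$.

For regular $i$, the vector $\mathbf w_i$ is exactly parallel to $\mathbf n_i^*$, so Eq. (1) gives $q_i'\le(1+o(1))|\widehat{\mathbf w}_i-\mathbf w_i|^2$. By Markov's inequality, $\sum_i|\widehat{\mathbf w}_i-\mathbf w_i|^2\le0.003\ln n$ with probability $0.99$. There are only $O(1)$ irregular qubits. Therefore $\Lambda^2=\prod_i(1-q_i')\ge n^{-0.01}$, and Eq. (9) shows that Step 4 does not reject. ∎

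### 5.4 Proof of Theorem 5.1

*Completeness.* Suppose $\rho$ is $s$-sparse. By Theorem 4.2 and Lemmas 5.2, 5.3, and 5.5, the tester reaches Step 5 with accurate estimates with probability at least $0.9$.

Let $\beta$ be the true frame $\mathbf n$ on $F$. Each large class contains a regular qubit $j$. Define $\Pi_z^\circ$ like $\Pi_z$, but read the value of each large class by measuring its qubit $j$ along $\mathbf n_j^*$. These projectors partition the true product basis, so at most $s$ blocks $\Pi_z^\circ\rho\Pi_{z'}^\circ$ are nonzero.

Replacing one class at a time and using Lemma 5.2 gives $\|(\Pi_z-\Pi_z^\circ)\rho^{1/2}\|_F=o(1)$. Thus all but $s$ of the $t_{zz'}(\beta)$ are $o(1)$. At a nearby point of the net, their estimates are at most $2\xi+o(1)$, and the tester accepts.

*Soundness.* Exclude the failure events of Lemmas 5.4 and 5.5, and suppose the tester accepts with frame $\beta$. By Eq. (8), all but $s$ entries of $\tau$ in that frame are $O(\xi)$. Set these entries to zero to obtain $\tau'$. The operator $V_{\mathbf a}\tau'V_{\mathbf a}^\dagger$ has at most $s$ nonzero entries in a product basis and is within $O(\xi)$ of $\rho$. For small enough $\xi$, Lemma 3.4 puts $\rho$ within $\varepsilon$ of an $s$-sparse state.

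*Resources.* Steps 1–3 use $O(\sqrt n/\gamma^2)$ copies. Step 4(a) adds $3\cdot10^5n/\ln n+O(n^{0.1})$ copies. Every step has $O(1)$ rounds, and computing all pair correlations dominates the runtime. ∎

## 6 Lower bound for single-copy measurements

### 6.1 Hard instances and result

Let $c>0$ be a small universal constant, fixed in Section 6.3. Given $N$, set $\eta=c/N$. Let $\alpha$ be a centered circular complex Gaussian with $\mathbb E|\alpha|^2=\eta$, and put $Z_k=\mathbb E(1+|\alpha|^2)^k$.

Draw $\alpha_1,\dots,\alpha_m$ independently, with density $(1+|\alpha|^2)^N/Z_N$ relative to this Gaussian. Define
$$|a\rangle=\bigotimes_{i=1}^m\frac{|0\rangle+\alpha_i|1\rangle}{\sqrt{1+|\alpha_i|^2}},\qquad|a^\perp\rangle=\bigotimes_{i=1}^m\frac{|1\rangle-\bar\alpha_i|0\rangle}{\sqrt{1+|\alpha_i|^2}}.$$
The density is chosen to cancel the normalizations of $N$ copies.

We allow an additional flag register. Let $\rho_0$ be a fixed convex combination of operators $|k\rangle\langle k|\otimes|a\rangle\langle a|$ and $|k\rangle\langle k|\otimes|a^\perp\rangle\langle a^\perp|$. Let $\rho_1$ be a state of the form
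$$\rho_1=\rho_0+v\bigl(|k\rangle\langle k'|\otimes|a\rangle\langle a^\perp|+\text{h.c.}\bigr),\qquad0\le v\le\tfrac12.$$
Without a flag, this includes the GHZ state $(|a\rangle+|a^\perp\rangle)/\sqrt2$ and its dephased version.

**Theorem 6.1 (GHZ coherence is hidden).** *If $N\le cm/(8\ln m)$, the average acceptance probabilities of any adaptive single-copy protocol on $\rho_0^{\otimes N}$ and $\rho_1^{\otimes N}$ differ by at most $2/m$.*

Let $\Gamma_S$ transpose the copies in $S\subseteq[N]$, and define
$$\|X\|_*=\max\bigl\{|\operatorname{Tr}[TX]|:\|T^{\Gamma_S}\|_{\rm op}\le1\text{ for every }S\bigr\}.$$
The acceptance operator $T$ of a single-copy protocol is admissible, because both $T$ and $I-T$ are separable across copies. The norm $\|\cdot\|_*$ is invariant under partial transposes and under left or right multiplication by a unitary on one copy. It also satisfies $\|X\|_*\le\|X^{\Gamma_S}\|_1$ for every $S$.

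### 6.2 Averaging over partial transposes

Fix a partition $[N]=I\sqcup J_+\sqcup J_-$. Put $J=J_+\cup J_-$, and suppose $j=|J|\ge1$. Consider the following Gaussian average, which acts on one qubit from each copy:

$$\mathcal Y=\mathbb E\bigotimes_{l=1}^N(|0\rangle+x_l|1\rangle)(\langle0|+y_l\langle1|),\qquad(x_l,y_l)=\begin{cases}(\alpha,\bar\alpha),&l\in I,\\(\alpha,\alpha),&l\in J_+,\\(\bar\alpha,\bar\alpha),&l\in J_-.\end{cases}\tag{10}$$

Each copy has a ket *leg* and a bra leg, labelled by $\alpha$ or $\bar\alpha$. An *edge* joins an $\alpha$-leg to an $\bar\alpha$-leg. For a matching $\mu$ of edges, possibly empty, let $E_\mu$ be the matrix unit with $1$ on the covered legs and $0$ on the others. Given edge weights $w_e$, define
$$\mathcal Y(w)=\sum_\mu\Bigl(\prod_{e\in\mu}\eta w_e\Bigr)E_\mu.$$
Wick's formula, $\mathbb E\alpha^p\bar\alpha^q=\delta_{pq}\,p!\,\eta^p$, says that $\mathcal Y=\mathcal Y(1)$.

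An edge touching $J$ joins two different copies. Its *owner* $o(e)$ is its larger endpoint in $J$. Label the elements of $J$, in increasing order, by the binary expansions of $0,\dots,j-1$, each of length $\lceil\log_2j\rceil$. An edge within $J$ has *level* $h\ge1$ if the two labels first differ in their $h$-th most significant bit. For a constant $\lambda>1$, set
$$\lambda_e=\begin{cases}\lambda,&e\text{ joins }I\text{ to }J,\\\lambda h^2,&e\text{ lies within }J\text{ and has level }h.\end{cases}$$

After transposing a set $S\subseteq J$, call an edge *parallel* if it joins two kets or two bras, and *crossing* otherwise. Put $\epsilon_e(S)=+1$ for parallel edges and $\epsilon_e(S)=-1$ for crossing edges. For $\theta\in\mathbb R^J$, define

$$w_e(S,\theta)=\lambda_e^{\epsilon_e(S)(1+\mathrm i\theta_{o(e)})}\tag{11}$$

on edges touching $J$. All other edges have weight $1$.

**Lemma 6.2.** *Let $S\subseteq J$ be uniform, and let the $\theta_l$ be independent with density $1/(2\cosh(\pi\theta/2))$. Then*
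$$\mathcal Y^{\otimes m}=\mathbb E_{S,\theta}\,\mathcal Y(w(S,\theta))^{\otimes m}.$$

*Proof.* Fix matchings $\mu_1,\dots,\mu_m$, one for each tensor factor, and put
$$b_l(S)=\sum_{i=1}^m\ \sum_{e\in\mu_i:\,o(e)=l}\epsilon_e(S)\ln\lambda_e.$$
The product of their weights is $\prod_{l\in J}e^{(1+\mathrm i\theta_l)b_l(S)}$. Since $\mathbb Ee^{\mathrm i\theta b}=1/\cosh b$, its expectation is
$$\sum_{S\subseteq J}\ \prod_{l\in J}\frac{e^{b_l(S)}}{e^{b_l(S)}+e^{-b_l(S)}}.$$
The number $b_l(S)$ depends only on $S\cap[l]$, and changes sign when the membership of $l$ is toggled. Sum over the memberships in decreasing order of $l$. Each sum removes one factor, so the result is $1$. ∎

### 6.3 The trace norm at one site

The weights in Eq. (11) suppress crossing edges and amplify parallel ones. This helps because parallel edges affect the trace norm only at second order in $\eta$.

**Lemma 6.3.** *There are universal constants $\lambda$ and $c$ such that, for all $S$ and $\theta$,*
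$$\|\mathcal Y(w(S,\theta))^{\Gamma_S}\|_1\le Z_Ne^{-j\eta/4}.$$

*Proof.* All references to kets and bras are made after transposition. We write the operator as an average of outer products and bound their two factors.

*Crossing edges.* Let $W$ be the $N\times N$ matrix of crossing-edge weights, with rows indexed by kets and columns by bras. Missing edges have weight zero. Its $I\times I$ block consists of ones. The weight of a crossing edge between $I$ and $J$ depends only on its owner. Hence
$$W=(\mathbf 1_I+f)(\mathbf 1_I+f')^T+E,\qquad E=W_{JJ}-ff'^T,$$
where $f,f'$ are supported on $J$ and have entries of modulus at most $1/\lambda$.

The pairs of copies at level $h$ form vertex-disjoint complete bipartite graphs. Consider one, with earlier part $J'$ and later part $J''$. In the block $J''\times J'$ of $W$, an entry is nonzero exactly when one copy is in $J_+$ and the other in $J_-$. Its value then depends only on the row. The block is therefore a sum of two matrices of rank at most one, on disjoint rows and columns. Its trace norm is at most $(|J'|+|J''|)/(2\lambda h^2)$. The same holds for $J'\times J''$. Summing gives

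$$\|E\|_1\le\sum_{h\ge1}\frac j{\lambda h^2}+\frac j{\lambda^2}\le\frac{3j}\lambda.$$

By singular value decomposition, $\eta E=LL'^T$, where $L,L'$ have rows supported on $J$ and $\|L\|_F^2=\|L'\|_F^2=\eta\|E\|_1$. With an independent standard complex Gaussian vector $g$, now set
$$x=\alpha(\mathbf 1_I+f)+Lg,\qquad y=\bar\alpha(\mathbf 1_I+f')+L'\bar g.$$
Then $\mathbb Exy^T=\eta W$ and $\mathbb Exx^T=\mathbb Eyy^T=0$. Moreover, $x_l=\alpha$ for $l\in I$, and

$$\sum_{l\in J}\mathbb E|x_l|^2\le4j\eta/\lambda.\tag{12}$$

*Parallel edges.* For $z\in\mathbb C^N$, let $B(z)=\sum\eta w_ez_lz_{l'}$, summed over ket–ket edges $e$ with endpoints $l,l'$. Every such edge touches $J$, and each pair of copies has at most one. There are at most $2j^22^{-h}$ pairs at level $h$. Since $\sum_{h\ge1}h^42^{-h}=150$,

$$\sum_{e\text{ ket–ket}}|\eta w_e|^2\le\eta^2\lambda^2(jN+300j^2)\le301c\lambda^2j\eta.\tag{13}$$

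Let $\psi\in(\mathbb C^2)^{\otimes N}$ be the vector of multilinear Taylor coefficients of $e^{B(z)+x\cdot z}$. Define $\psi'$ in the same way from $y$ and the bra–bra edges. Expanding the exponentials chooses the parallel edges of a matching, and Wick's formula chooses its crossing edges. Thus

$$\mathcal Y(w)^{\Gamma_S}=\mathbb E\,\psi\psi'^T,\qquad\|\mathcal Y(w)^{\Gamma_S}\|_1\le\sqrt{\mathbb E\|\psi\|^2\,\mathbb E\|\psi'\|^2}.\tag{14}$$

*The norms of the factors.* Put
$$P_0=\alpha\sum_{l\in I}z_l,\qquad P=B(z)+\sum_{l\in J}x_lz_l.$$
The coefficients of $\psi$ involving no variable in $J$ are those of $e^{P_0}$. They contribute exactly $Z_{N-j}$ to $\mathbb E\|\psi\|^2$. The remaining coefficients are those of $e^{P_0}(e^P-1)$. Take $z$ to be an independent standard complex Gaussian vector. Its multilinear monomials are orthonormal, so Bessel's inequality gives

$$\mathbb E\|\psi\|^2\le Z_{N-j}+\mathbb E|e^{P_0}(e^P-1)|^2.\tag{15}$$

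Both $P$ and $P_0$ are quadratic polynomials in Gaussian variables. Gaussian hypercontractivity [13] gives $\|P\|_q\le O(q)\|P\|_2$ for $q\ge2$, and likewise for $P_0$. Expanding the exponential shows that $\mathbb Ee^{8|P|}$ and $\mathbb Ee^{8|P_0|}$ are bounded by a universal constant when both second moments are at most a universal $c_0>0$. In that case, for a universal $C_0\ge1$,

$$\mathbb E|e^{P_0}(e^P-1)|^2\le\|P\|_4^2\left(\mathbb Ee^{4|P|+4|P_0|}\right)^{1/2}\le C_0\,\mathbb E|P|^2.\tag{16}$$

We have $\mathbb E|P_0|^2\le N\eta=c$. Equations (12) and (13) give $\mathbb E|P|^2\le(301c\lambda^2+4/\lambda)j\eta$. Choose $\lambda=32C_0$, and then choose $c\le\min(c_0,1)$ with $301c\lambda^2\le1/(8C_0)$. Equations (15) and (16) yield
$$\mathbb E\|\psi\|^2\le Z_{N-j}+j\eta/4\le Z_{N-j}(1+j\eta/4).$$
The same bound holds for $\psi'$.

Finally, increasing functions of $|\alpha|^2$ are positively correlated, so $Z_N\ge Z_{N-j}Z_j\ge Z_{N-j}(1+j\eta)$. The lemma follows from Eq. (14), since $(1+u/4)/(1+u)\le e^{-u/4}$ for $0\le u\le1$. ∎

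### 6.4 Proof of Theorem 6.1

Expand $\mathbb E[\rho_1^{\otimes N}-\rho_0^{\otimes N}]$ according to the nonempty set $J$ of copies carrying an off-diagonal term. For each $J$, expand those terms and the remaining factors $\rho_0$ further. The resulting coefficients are nonnegative and sum to at most $1$.

Removing the flag matrix units replaces $T$ by one of its blocks, which is still admissible for $\|\cdot\|_*$. A fixed single-qubit unitary maps $|1\rangle-\bar\alpha|0\rangle$ to $|0\rangle+\bar\alpha|1\rangle$. Apply it to every ket and bra containing $a^\perp$, and transpose the copies carrying $|a^\perp\rangle\langle a^\perp|$. Each averaged term becomes $Z_N^{-m}\mathcal Y^{\otimes m}$, with $\mathcal Y$ as in Eq. (10).

Lemmas 6.2 and 6.3 give
$$\|Z_N^{-m}\mathcal Y^{\otimes m}\|_*\le Z_N^{-m}\,\mathbb E_{S,\theta}\|\mathcal Y(w)^{\Gamma_S}\|_1^m\le e^{-cjm/(4N)}\le m^{-2j}.$$
Summing over $J$, the difference of acceptance probabilities is at most $(1+m^{-2})^N-1\le2/m$. ∎

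**Corollary 6.4.** *For fixed $s\ge2$ and $\varepsilon\le1/(5s(s+1))$, a single-copy $(s,\varepsilon)$-tester needs $\Omega(n/\log n)$ copies.*

*Proof.* Use $\lceil\log_2s\rceil$ flag qubits, and let $m$ be the number of remaining qubits. Set $p=2/(s(s+1))$, so that $\varepsilon\le p/10$. For product states $a,b$, define

$$\rho(a,b)=2p\,|1\rangle\langle1|\otimes|b\rangle\langle b|+\sum_{0\le k<s,\ k\ne1}(k+1)p\,|k\rangle\langle k|\otimes|a\rangle\langle a|.\tag{17}$$

The state $\rho_0=\rho(a,a^\perp)$ is $s$-sparse. Put $\rho_1=\rho_0+\frac p2(|0,a\rangle\langle1,a^\perp|+\text{h.c.})$. This is a state whose $s$ nonzero eigenvalues are at least $p/2$.

Suppose an $s$-sparse state $\sigma$ is within $p/10$ of $\rho_1$. Its rank is at least $s$, so it has at least $s$ nonzero diagonal entries in its sparse basis. It is therefore diagonal in that basis, and hence separable. Every separable state satisfies
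$$|\langle0,a|\sigma|1,a^\perp\rangle|\le\tfrac12\bigl(\langle0,a^\perp|\sigma|0,a^\perp\rangle+\langle1,a|\sigma|1,a\rangle\bigr),$$
by the arithmetic–geometric mean inequality on each product component. Here the left side is at least $2p/5$ and the right side is at most $p/20$, a contradiction. A tester must therefore distinguish the two ensembles, and Theorem 6.1 applies. ∎

## 7 Lower bound for collective measurements

**Theorem 7.1.** *Fix $s$ and $\varepsilon\le1/(5s(s+1))$. If $s\ge2$, every $(s,\varepsilon)$-tester needs $\Omega(\sqrt n)$ copies. If $s=1$, the same holds for single-copy testers.*

### 7.1 Nearly antiparallel product states

For independent Haar-random $U_i\in\mathrm{SU}(2)$, define
$$|a\rangle=\bigotimes_{i=1}^mU_i|0\rangle,\qquad|b_q\rangle=\bigotimes_{i=1}^mU_i\bigl(\sqrt q\,|0\rangle+\sqrt{1-q}\,|1\rangle\bigr).$$

**Lemma 7.2.** *Let $2\le N\le m$. Given $N$ copies each of $a$ and $b_q$, the average acceptance probabilities of any measurement at $q=0$ and $q=1/m$ differ by at most $N/\sqrt m$.*

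*Proof.* At one site, the copies form two spins $N/2$. Their tensor product contains each total spin $\ell=0,\dots,N$ exactly once. By Schur's lemma, the averaged state is determined by the distribution $P_q(\ell)$ of total spin, and the averaged states commute.

Let $\chi_k$ be $|0^N\rangle$ tensored with the normalized symmetric state having $k$ zeros. It has magnetic quantum number $k$. Thus $P_q$ is the mixture of the total-spin distributions of the $\chi_k$, with binomial weights $\binom Nkq^k(1-q)^{N-k}$.

The total raising operator satisfies $S_+\chi_0=\sqrt N\chi_1$ and $S_+^2\chi_0=\sqrt{2N(N-1)}\chi_2$. Put $h=\ell(\ell+1)$. On a spin-$\ell$ vector of magnetic number zero, $S_+$ and $S_+^2$ multiply the squared norm by $h$ and $h(h-2)$, respectively. Therefore $\chi_1$ has total-spin distribution $hP_0/N$, and
$$\mathbb E_{P_0}h=N,\qquad\mathbb E_{P_0}h^2=2N^2.$$

Keeping only $k=0,1$ gives $P_q\ge(1-q)^N(1+qh)P_0$. Set $u=Nq\le1$. Using $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$, we obtain
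$$\sum_\ell\sqrt{P_0(\ell)P_q(\ell)}\ge\left(1-\frac u2\right)\left(1+\frac u2-\frac{u^2}4\right)\ge1-\frac{u^2}2.$$
For $q=1/m$, the affinity $\mathcal A$ of the two $m$-site distributions is at least $1-N^2/(2m)$. Their total variation distance is at most $\sqrt{1-\mathcal A^2}\le N/\sqrt m$. ∎

### 7.2 Proof of Theorem 7.1

First let $s\ge2$, and use Eq. (17). The state $\rho(a,b_0)$ is $s$-sparse. Also, $N$ copies of $\rho(a,b_q)$ can be prepared from $N$ copies each of $a$ and $b_q$. By Lemma 7.2, it suffices to show that $\rho(a,b)$ is more than $p/10$ from every $s$-sparse state when $b=b_{1/m}$.

Suppose $\sigma$ is a counterexample. As before, it has rank at least $s$ and is diagonal in a product basis. By Weyl's inequality, exactly one eigenvalue of $\sigma$ is within $p/10$ of $p$, and the others are at least $9p/10$ away. Since $\|(\sigma-pI)|0,a\rangle\|\le p/10$, some basis vector has fidelity at least $80/81$ with $|0,a\rangle$. The same argument applies to $|1,b\rangle$, with eigenvalue $2p$.

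Let $a',b'$ be the nonflag parts of these two basis vectors. In the metric $d(\phi,\psi)=\sqrt{1-|\langle\phi|\psi\rangle|^2}$, we have
$$\sum_id(a_i,a_i')^2\le\ln\tfrac{81}{80},\qquad\sum_id(b_i,b_i')^2\le\ln\tfrac{81}{80}.$$
For each $i$, the vectors $a_i'$ and $b_i'$ are equal or orthogonal. However, $b_i$ is at distance at least $1/\sqrt m$ from both $a_i$ and $a_i^\perp$. Hence $d(a_i,a_i')+d(b_i,b_i')\ge1/\sqrt m$. Squaring and summing gives $1\le4\ln(81/80)$, a contradiction.

Now let $s=1$ and $m=n$. Write $b_q^\perp$ for the time reversal of $b_q$, and consider
$$\omega_q=\tfrac12\bigl(|a\rangle\langle a|+|b_q^\perp\rangle\langle b_q^\perp|\bigr).$$
A single-copy measurement on $b_q^\perp$ can be simulated on $b_q$ by time-reversing its POVM elements. Lemma 7.2 therefore bounds every single-copy protocol distinguishing $\omega_0$ from $\omega_{1/n}$.

The state $\omega_0$ is a pure product state. At $q=1/n$, the two components have squared overlap $(1-1/n)^n\le1/e$, so the largest eigenvalue of $\omega_{1/n}$ is below $0.81$. It is thus more than $0.38$ from every pure state in trace norm, and a $(1,\varepsilon)$-tester must reject it. ∎
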